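\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}^d}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[2]{\|#1\|_{[#2]}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}

\title{The Sharp Cost of Globally Bounded Perturbations\\
in Adversarial Bandit Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adversarial bandit optimization in $\R^d$ over $T$ rounds, with losses
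that are linear up to perturbations whose sup-norms add up to at most $C$.
The best known regret bound is $\tO(d\sqrt T+\sqrt d\,C)$. We give an algorithm that
does not know $C$ and has regret $\tO(d\sqrt T)+6\sqrt d\,C$ with high probability
against adaptive adversaries. For the same algorithm, the coefficient of $C$ falls
below $\sqrt d$ as $C/\sqrt T$ grows, and it tends to the optimal value $2$.

We prove matching lower bounds on the Euclidean ball. Once the perturbations dominate,
the minimax regret is $C(1+\sqrt{d/\ln(C^2/T)})$ up to universal constants. In fixed
dimension it is $2C+\widetilde\Theta(C^{(d-1)/(d+3)}T^{2/(d+3)})$, and we determine how
the second term changes when $C$ is unknown. Finally, a player limited to polynomially
many oracle calls to the action set can be forced to pay $\widetilde\Omega(dC)$.
\end{abstract}

\section{Introduction}

Bandit optimization is a game of $T$ rounds on an action set $\K\subset\R^d$. In round
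$t$ an adversary fixes a loss $f_t:\K\to[-1,1]$, and the player chooses $y_t\in\K$ and
sees the single number $f_t(y_t)$. The player tries to minimize the regret
\[
\Reg=\sum_{t=1}^T f_t(y_t)-\inf_{x\in\K}\sum_{t=1}^T f_t(x).
\]

For linear losses, the worst-case regret is $d\sqrt T$ up to logarithmic factors
\citep{dani,bubeck}. \citet{cheng} allow each linear loss to carry an arbitrary
perturbation, provided that the sup-norms of the perturbations sum to at most $C$. They
state an upper bound of $\tO(d\sqrt T+d\sqrt{TC}+dC)$ and prove a lower bound of $2C$.
The same model is known as weak corruption, and for it \citet{liu} obtain the stronger
bound $\tO(d\sqrt T+\sqrt d\,C)$.

The factor $\sqrt d$ cannot be improved if logarithms of $T$ are ignored. However, the
known lower bounds need the dimension to be large compared with $\ln T$, so they leave
the actual coefficient of $C$ undetermined. This paper finds it on the ball, and finds
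its limit on every convex body. Our contributions are the following.
\begin{enumerate}
\item One algorithm, which is not given $C$, has with high probability both
\[
\Reg\le 6\sqrt d\,C+\tO(d\sqrt T)
\quad\text{and, for fixed $d$,}\quad
\Reg\le 2C+\tO\bigl(\sqrt T+C^{\frac{d-1}{d+1}}T^{\frac1{d+1}}\bigr).
\]
This holds on every compact set and against adaptive adversaries.
Theorem~\ref{thm:main} also gives the bounds in between.
\item On the ball, the algorithm attains the minimax regret
$\Theta(C+C\sqrt{d/\ln(C^2/T)})$ once $C$ exceeds $\sqrt T$ by a factor polynomial in
$d$ and $\ln T$. For fixed $d$ we identify, up to logarithms, the term that follows
$2C$, for known and for unknown $C$ (Theorem~\ref{thm:minimax}).
\item A player that accesses $\K$ through polynomially many optimization or projection
calls can be forced to have regret $\widetilde\Omega(dC)$ (Theorem~\ref{thm:oracle}).
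\end{enumerate}

\subsection{Relation to the result of Cheng et al.}

We use the budget of Definition~1 in \citet{cheng}. Compared with their Theorems~1
and~2, our bound has no $\sqrt{TC}$ term and needs no tuning to $C$. It does not involve
a barrier parameter, the diameter of $\K$ or the norms of the loss vectors, and $\K$
need not be convex or symmetric. It shows that their lower bound $2C$ is asymptotically
exact when $d$ is fixed and $C\ge T^{1/2+\Omega(1)}$. Their conjectured lower bound
$\Omega(dC)$ is already excluded for unrestricted players by \citet{liu}. By
Theorem~\ref{thm:oracle} it does hold, up to logarithms, for oracle-efficient players.

There are two costs. On a general convex body our algorithm takes time exponential in
$d$, whereas theirs is efficient. Also, at $C=0$ our bound is $O(d\sqrt T\ln T)$, a
factor $\sqrt{\ln T}$ above the best bound for linear losses.

\section{Related Work}

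\citet{abernethy} introduced SCRiBLe, which explores on Dikin ellipsoids and underlies
the algorithm of \citet{cheng}. \citet{cheng2} extend the perturbation model to smooth
convex losses. For linear losses, exponential weights is nearly optimal in expectation
\citep{bubeck} and with high probability \citep{zimmert}.

For one fixed, approximately linear function, \citet{du} and \citet{lsw} showed that the
approximation error is amplified in high dimension. \citet{lsw} limit the amplification
to $O(\sqrt d)$ with optimal designs, and they trade it against the number of noiseless
queries. \citet{maran} control it through Lebesgue constants in kernelized problems.
The $\ell_1$-norms used below play the same role.

\subsection{Comparison to Corruption-Robust Methods}

Two papers are closest to ours.
\begin{enumerate}
\item \textbf{The same budget.} \citet{liu} prove $\tO(d\sqrt T+\sqrt d\,C)$ with high
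probability when $C$ is known. They also discuss unknown budgets, for which model
selection \citep{jin} gives bounds in expectation with further logarithmic factors. We
therefore do not claim this order as new. At this order, we add a high-probability bound
in terms of the unknown, realized budget, with no logarithm multiplying it. Our main
advance is the smaller coefficients, together with the proof that they are optimal.
\item \textbf{A budget on played actions.} \citet{digu} obtain
$\tO(\sqrt{dT\ln K}+dC)$ for $K$ actions and a known budget that is charged only at the
actions played. That adversary is stronger, and $dC$ is then necessary
\citep{bogunovic}. We make no claim about it. Under the present budget we obtain
$\tO(\sqrt{dT\ln K})+6\sqrt d\,C$, in time polynomial in $K$, $d$ and $T$.
\end{enumerate}

\section{Preliminaries}

\subsection{Notation}

Throughout, $T\ge2$ and $H=1+\ln T$. We write $\|\cdot\|$ for the Euclidean norm,
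$\Ball$ for its unit ball, $\|\cdot\|_\infty$ for the sup-norm on $\K$, and $\clip$ for
the projection of $\R$ onto $[-1,1]$. The symbols $\tO$, $\widetilde\Omega$ and
$\widetilde\Theta$ hide logarithms of $d$, $T$ and the inverse failure probability.

In the upper bounds, all measures are finitely supported on $\K$, and $\mathbf 1_x$ is
the unit mass at $x$. For a signed measure $\phi$ and a nonnegative measure $p$, put
\[
\ip{\phi}{f}=\sum_y\phi(y)f(y),\qquad \|\phi\|_1=\sum_y|\phi(y)|,\qquad
\nm{\phi}{p}^2=\sum_y\frac{\phi(y)^2}{p(y)},
\]
where $0/0=0$ and $a/0=\infty$ for $a>0$. We say that $\phi$ \emph{represents} a point
$u$ if $\ip{\phi}{\ell}=\ell(u)$ for every affine function $\ell$. Such a $\phi$ has
total mass one. The Cauchy--Schwarz inequality, applied at each point, gives
\begin{equation}\label{eq:cs}
\Bigl\|\int\phi_s\,ds\Bigr\|^2_{[\int p_s\,ds]}\le\int\nm{\phi_s}{p_s}^2\,ds,
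\end{equation}
and likewise for finite sums.

\subsection{Problem Setting}

Let $\K\subset\R^d$ be nonempty and compact. The loss $f_t:\K\to[-1,1]$ may depend on
$y_1,\dots,y_{t-1}$. We write $\E_t$ for the expectation given the past and $f_t$.

\begin{definition}[\citealp{cheng}]
The sequence $(f_t)$ is \emph{$C$-approximately linear} if
$f_t(x)=\theta_t^\top x+\sigma_t(x)$ with $\sum_t\|\sigma_t\|_\infty\le C$.
\end{definition}

Let $\ell_t$ be an affine function closest to $f_t$ in sup-norm, and define
\[
\epsilon_t=\|f_t-\ell_t\|_\infty,\qquad C_T=\sum_{t=1}^T\epsilon_t .
\]
Then $\epsilon_t\le1$ and $\|\ell_t\|_\infty\le2$. The quantity $C_T$ may be random,
and $C_T\le C$ for a $C$-approximately linear sequence.

We fix a finite set $\A\subseteq\K$ such that
\begin{equation}\label{eq:net}
\min_\A\ell\le\min_\K\ell+2\|\ell\|_\infty/T\qquad\text{for every affine }\ell .
\end{equation}
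One choice is a maximal $1/T$-separated subset of $\K$ in the norm whose unit ball is
$\conv(\K-\K)$. Comparing volumes gives $|\A|\le(2T+1)^d$, and this is our default. If
$\K$ is finite or a polytope, its points or its vertices can be used instead.

\section{Main Results}

We describe the algorithm, state the regret bounds, and then outline the analysis.

\subsection{Weighting over estimation schemes}

The loss of a comparator $u$ will be estimated through a signed measure $\chi_u$. Its
$\ell_1$-norm governs the bias due to perturbations, and $\nm{\chi_u}{p}^2$ governs the
variance when actions are drawn from $p$.

\begin{definition}\label{def:scheme}
Let $\lambda\ge1$ and $V\ge1+\lambda$. A \emph{$(\lambda,V)$-scheme} maps each
distribution $q$ of full support on $\A$ to a distribution $p$ on $\K$ and signed
measures $(\chi_u)_{u\in\A}$ of total mass one, such that
\begin{enumerate}
\item[(S1)] $\sum_u q(u)\chi_u=p$;
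\item[(S2)] $\sum_u q(u)\nm{\chi_u}{p}^2\le V$;
\item[(S3)] $\|\chi_u\|_1\le\lambda$ and
$|\ip{\chi_u}{\ell}-\ell(u)|\le2\|\ell\|_\infty/T$ for all $u\in\A$ and all affine $\ell$.
\end{enumerate}
\end{definition}

Section~\ref{sec:proof} constructs the schemes listed below, where $c_0\ge1$ is a
universal constant. Each scheme receives a share $\kappa$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllll}
\toprule
 & range & $\lambda$ & $V$ & $\kappa$\\
\midrule
(a) & one scheme & $1+4\sqrt d$ & $36Hd$ & $1/4$\\
(b) & $1\le k\le d$ & $1+2\sqrt{2ed/k}$ & $9H(2ed/k)^{k+1}$ & $2^{-k}/4$\\
(c) & $1\le k\le d$, if $\K=\Ball$ & $1+12\sqrt{d/k}$ & $117Hd\,5^k$ & $2^{-k}/4$\\
(d) & $1\le k\le\lceil\log_2T\rceil$ & $1+2^{-k}$ &
$13Hc_0^d(13\cdot2^k)^{(d-1)/2}$ & $1/(8H)$\\
\bottomrule
\end{tabular}
\end{center}
Number them $j=1,\dots,J$. Since $\lceil\log_2T\rceil\le2H$, we have
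$\sum_j\kappa_j\le1$ and $J\le4dH$. The input $B$ of Algorithm~\ref{alg} is the order of
regret that the player accepts on unperturbed losses. If $B>T$, the player acts
arbitrarily.

\begin{algorithm}[ht]
\caption{Weighting over estimation schemes}\label{alg}
\begin{algorithmic}[1]
\Require $T$, $B\le T$, and the schemes $j=1,\dots,J$.
\State Set $\zeta=B/T$, $\eta_j=\kappa_j\zeta/(7V_j)$, and $w_1(u,j)=1$ for all $u\in\A$ and $j$.
\For{$t=1,\dots,T$}
\State Let $q_t$ be the distribution on pairs with $q_t(u,j)\propto\eta_jw_t(u,j)$. Let $m_t(j)=\sum_uq_t(u,j)$.
\State Apply scheme $j$ to $q_t(\cdot,j)/m_t(j)$ to obtain $p_{t,j}$ and $(\chi_{t,u,j})_{u\in\A}$.
\State Draw $y_t$ from $p_t=\sum_jm_t(j)p_{t,j}$ and observe $f_t(y_t)$.
\State Set $\hat r_t(u,j)=f_t(y_t)\bigl(1-\chi_{t,u,j}(y_t)/p_t(y_t)\bigr)$ and
$v_t(u,j)=\nm{\chi_{t,u,j}}{p_t}^2$.
\State Set $w_{t+1}(u,j)=w_t(u,j)\bigl(e^{\clip(\eta_j\hat r_t(u,j))}
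+6\eta_j^2v_t(u,j)-\eta_j\zeta\bigr)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is a universal constant $c\ge3$ with the following property. Let
$\gamma\in(0,1)$ and
\[
L=\ln\frac{12dH|\A|}{\gamma},\qquad B_0=\sqrt{dTHL},\qquad B\ge B_0,\qquad
\Gamma=\frac{B_0^2}{B}.
\]
Against any adaptive adversary, with probability at least $1-\gamma$,
Algorithm~\ref{alg} satisfies all of the following, for every integer $1\le k\le d$ and
every $\alpha\in(0,1]$:
\begin{align*}
\text{\rm(a)}\quad&\Reg\le6\sqrt d\,C_T+cB;\\
\text{\rm(b)}\quad&\Reg\le7\sqrt{d/k}\;C_T+cB+(cd/k)^k\,\Gamma;\\
\text{\rm(c)}\quad&\Reg\le14\sqrt{d/k}\;C_T+cB+c^k\,\Gamma\qquad\text{if }\K=\Ball;\\
\text{\rm(d)}\quad&\Reg\le(2+\alpha)\,C_T+cB+c^dH\alpha^{-(d-1)/2}\,\Gamma .
\end{align*}
\end{theorem}

The choice $B=B_0$ uses no information about the perturbations and gives
$B=\Gamma=\tO(d\sqrt T)$. With $\gamma=1/T$, the failure event adds at most $2$ to the
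expected regret. Taking $\alpha=\min\{1,(\Gamma/C_T)^{2/(d+1)}\}$ in (d) gives, for
fixed $d$,
\begin{equation}\label{eq:fixed}
\Reg\le2C_T+\tO\Bigl(B+C_T^{\frac{d-1}{d+1}}(T/B)^{\frac2{d+1}}\Bigr).
\end{equation}

To discuss optimality, let $\K=\Ball$. Let $R^*(C)$ be the minimax expected regret over
$C$-approximately linear sequences that are fixed in advance. Let $R^*(C;R_0)$ be the
same quantity for players whose expected regret is at most $R_0$ on every linear
sequence, so that $R^*(C)=R^*(C;\infty)$.

\begin{theorem}\label{thm:minimax}
Let $\K=\Ball$ with $d\ge2$, and define $B_0$ with $\gamma=1/T$.
\begin{enumerate}
\item[\rm(a)] If $d^2H^2\sqrt T\le C\le T/(5\sqrt d)$, then, with universal constants,
\[
R^*(C)=\Theta\Biggl(C+C\sqrt{\frac{d}{\ln(C^2/T)}}\Biggr).
\]
Algorithm~\ref{alg} with $B=B_0$ attains this for all such $C$ at once.
\item[\rm(b)] Fix $d$. If $\sqrt T\le C\le T/10$ and $(c+2)B_0\le R_0\le\infty$, then
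\[
R^*(C;R_0)=2C+\widetilde\Theta\Bigl(C^{\frac{d-1}{d+3}}T^{\frac2{d+3}}
+C^{\frac{d-1}{d+1}}(T/R_0)^{\frac2{d+1}}\Bigr).
\]
\end{enumerate}
The upper bound in {\rm(b)} holds for every compact $\K\subset\R^d$. So does the upper
bound in {\rm(a)}, after multiplication by $\sqrt{\ln d}$.
\end{theorem}

In particular, \eqref{eq:fixed} with $B=B_0$ is optimal, up to logarithms in the term
after $2C$, among players with regret $\tO(\sqrt T)$ on linear losses.

\subsection{Analysis}

For any pair $(u,j)$, write $\chi_t=\chi_{t,u,j}$ and split the regret as
\begin{equation}\label{eq:split}
\Reg=\underbrace{\sum_t\bigl(f_t(y_t)-\ip{p_t}{f_t}\bigr)}_{\textsc{Sampling}}
+\underbrace{\sum_t\ip{p_t-\chi_t}{f_t}}_{\textsc{Learning}}
+\underbrace{\sum_t\ip{\chi_t}{f_t}-\inf_x\sum_tf_t(x)}_{\textsc{Bias}} .
\end{equation}
The first two terms are bounded without any use of linearity. The perturbations enter
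only the third, which (S3) keeps below $(1+\lambda_j)C_T+8$.

The difficulty is to keep $\|\chi_u\|_1$ small for \emph{every} $u$. The usual
least-squares estimator fails here, because it extrapolates to comparators that lie far
from the bulk of $q$. We instead decompose $q$ into layers, from the outside in, and
estimate $u$ only from layers whose underlying set still contains $u$. A point that
disappears early has few layers available and hence a large variance. Such points carry
little mass, so the average variance grows only by a factor $O(\ln T)$. In this way a
static approximation theorem for finite sets becomes a scheme.

Several ingredients are borrowed. The decomposition is a fractional relative of
convex-hull peeling \citep{barnett}. Scheme (b) uses the polynomial lifting of
\citet{barvinok}, and scheme (c) uses ellipsoids shaped like those of SCRiBLe.
\citet{digu} also center their estimator to obtain (S1). The weight update combines
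individual learning rates \citep{gaillard}, an optimistic bonus \citep{auer} and a
truncation in the manner of \citet{catoni}. Unequal guarantees for different comparators
were studied by \citet{pareto}.

\section{Proof}\label{sec:proof}

We first recall two geometric results. We then build the schemes and prove the two
theorems.

\subsection{Designs and polytope approximation}

\begin{lemma}[\citealp{kw}]\label{lem:kw}
Let $\mathcal G$ be a linear space of real functions on a finite set $S$, of dimension
at most $N$. There is a distribution $\pi$ on $S$ such that
$\max_Sg^2\le N\ip{\pi}{g^2}$ for all $g\in\mathcal G$.
\end{lemma}

\begin{lemma}[\citealp{nnr}]\label{lem:nnr}
Let $G\subset\R^d$ be a convex body with center of mass at the origin, and let
$\varepsilon\in(0,1/2)$. There is a polytope $P$ with at most
$e^{O(d)}\varepsilon^{-(d-1)/2}$ vertices such that
$(1-\varepsilon)G\subseteq P\subseteq G$.
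\end{lemma}

\begin{definition}
Let $1\le\tau\le M$. A \emph{$(\tau,M)$-frame} for a nonempty set $S\subseteq\A$
consists of a distribution $\mu_S$ on $S$, a distribution $\pi_S$ on $\K$ with the same
mean, and, for each $u\in S$, a signed measure $\phi_{S,u}$ that represents $u$ and
satisfies $\|\phi_{S,u}\|_1\le\tau$ and $\nm{\phi_{S,u}}{\pi_S}^2\le M$.
\end{definition}

\begin{lemma}\label{lem:frames}
Let $1\le k\le d$ be an integer. Every nonempty $S\subseteq\A$ has
\begin{enumerate}
\item[\rm(a)] a $(2\sqrt d,\;4d)$-frame;
\item[\rm(b)] a $\bigl(\sqrt{2ed/k},\;(2ed/k)^{k+1}\bigr)$-frame;
\item[\rm(c)] a $\bigl(6\sqrt{d/k},\;13d\,5^k\bigr)$-frame, if $\K=\Ball$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $\mu_S=\pi_S=\pi$, where $\max_S\ell^2\le4d\ip{\pi}{\ell^2}$ for all affine
$\ell$. Lemma~\ref{lem:kw} gives this even with $d+1$ in place of $4d$. On the affine
functions, the functional $\ell\mapsto\ell(u)$ has norm at most $2\sqrt d$ in
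$L^2(\pi)$. So $u$ is represented by some $\phi=g\pi$ with $\ip{\pi}{g^2}\le4d$, and
$\|\phi\|_1\le\nm{\phi}{\pi}\le2\sqrt d$.

(b) Let $\tau=\sqrt{2ed/k}$. Apply Lemma~\ref{lem:kw} to the polynomials of degree at
most $k$, and take $\mu_S=\pi_S=\pi$. Here
$N=\binom{d+k}{k}\le(2d)^k/k!\le\tau^{2k}/2$, because $k!\ge e(k/e)^k$. Let
$\mathcal D$ be the compact convex set of signed measures on $S$ with
$\|\phi\|_1\le\tau$ and $\nm{\phi}{\pi}^2\le\tau^{2k+2}$.

Let $\ell$ be affine with $\max_S|\ell|=1$, and let $U=\{y\in S:|\ell(y)|\ge1/\tau\}$.
Taking $g=\ell^k$ in Lemma~\ref{lem:kw} gives
\[
2\tau^{-2k}\le1/N\le\ip{\pi}{\ell^{2k}}\le\pi(U)+\tau^{-2k}.
\]
Hence $\pi(U)\ge\tau^{-2k}$. The measure
$\phi=\tau\operatorname{sign}(\ell)\,\pi(\cdot\mid U)$ therefore lies in $\mathcal D$,
and $\ip{\phi}{\ell}\ge1\ge\ell(u)$. By scaling,
$\max_{\phi\in\mathcal D}\ip{\phi}{\ell}\ge\ell(u)$ for every affine $\ell$. Thus no
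hyperplane strictly separates $(1,u)$ from the compact convex set
$\{\sum_y\phi(y)(1,y):\phi\in\mathcal D\}$, and some $\phi\in\mathcal D$ represents $u$.

(c) Let $z$ be the point of $\conv S$ of least norm, and let $\mu_S$ be a distribution
on $S$ with mean $z$. Rotate so that $z=(1-\delta,0,\dots,0)$ with $\delta\in[0,1]$.
Put $A=\operatorname{diag}(\delta,\sqrt\delta,\dots,\sqrt\delta)$. For a unit vector
$x$, convexity of the square gives
\[
\|z+Ax\|^2=(1-\delta+\delta x_1)^2+\delta(1-x_1^2)\le1 .
\]
Every $u\in S$ can be written as $z+Av$ with $\|v\|^2\le3$. This is clear if
$\delta=1$. Otherwise $z^\top(u-z)\ge0$ gives $1-\delta\le u_1\le1$, and so
$\sum_{i\ge2}u_i^2\le2\delta$.

Split the coordinates into $m=\lceil d/k\rceil\le2d/k$ blocks of size at most $k$. On
the unit sphere of each block take a $1/2$-net of at most $5^k$ points. Its convex hull
contains the ball of radius $1/2$ of that block. Let $X$ be the union of these nets, so
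$|X|\le d5^k$. Then $v=\sum_{x\in X}b_xx$, where $b_x\ge0$ and the coefficients in each
block sum to twice the norm of that block of $v$. Consequently
$\sum_xb_x\le2\sqrt{3m}$ and $\sum_xb_x^2\le12$. Set
\[
\pi_S=\frac1{2|X|}\sum_{x\in X}(\mathbf 1_{z+Ax}+\mathbf 1_{z-Ax}),\qquad
\phi_{S,u}=\pi_S+\frac12\sum_{x\in X}b_x(\mathbf 1_{z+Ax}-\mathbf 1_{z-Ax}).
\]
Then $\pi_S$ has mean $z$, and $\phi_{S,u}$ represents $u$. Moreover
$\|\phi_{S,u}\|_1\le1+2\sqrt{3m}\le6\sqrt{d/k}$, and \eqref{eq:cs} gives
$\nm{\phi_{S,u}}{\pi_S}^2\le1+|X|\sum_xb_x^2\le13d5^k$.
\end{proof}

\subsection{Useful lemmas}

The next lemma is the decomposition into layers. All integrals below are over $[0,1)$.

\begin{lemma}\label{lem:peel}
For each nonempty $S\subseteq\A$, let $\mu_S$ be a distribution on $S$. Let $q$ be a
distribution of full support on $\A$, and put $\tilde q=\frac1T\mu_\A+(1-\frac1T)q$.
There are piecewise constant nonempty sets $S(s)\subseteq\A$ and probability densities
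$(g_u)_{u\in\A}$ on $[0,1)$ such that
\begin{enumerate}
\item[\rm(i)] $\int\mu_{S(s)}\,ds=\tilde q$, and $g_u(s)>0$ implies $u\in S(s)$;
\item[\rm(ii)] $\sum_uq(u)g_u(s)\le4$ for every $s$;
\item[\rm(iii)] $\int\max_ug_u(s)\,ds\le2H$ and $\sum_uq(u)\int g_u(s)^2\,ds\le8H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start at time $0$ with the measure $\tilde q$. While the remaining measure has support
$S$, subtract $\mu_S$ from it at unit rate. Let $S(s)$ be the support at time $s$. The
support only shrinks, so there are at most $|\A|$ phases. The mass left at time $s$ is
$1-s$, which gives $\int\mu_{S(s)}ds=\tilde q$.

Let $h(u)\le1$ be the time at which the mass of $u$ reaches zero, so that
$S(s)=\{u:h(u)>s\}$. At time $1/T$ the remaining measure is $(1-1/T)q$, hence
$h(u)>1/T$ for every $u$. Between the times $1/T$ and $s\le1$, the mass removed is
$s-1/T$. Therefore $(1-1/T)\,q\{h\le s\}\le s-1/T$ for these $s$, and it follows that
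\[
q\{u:h(u)\le s\}\le s\qquad\text{for all }s\ge0 .
\]
Let $g_u$ be the uniform density on $[h(u)/2,h(u))$. Then (i) holds. If $g_u(s)>0$,
then $s<h(u)\le2s$ and $g_u(s)=2/h(u)\le2/\max\{s,1/T\}$. Hence
$\sum_uq(u)g_u(s)\le(2/s)\,q\{h\le2s\}\le4$, which is (ii). The function
$2/\max\{s,1/T\}$ has integral $2H$. Together with (ii), this gives both parts of (iii).
\end{proof}

Both constructions below end with the same centering step. Suppose that $\phi_u$
represents $u$ for each $u\in\A$, and that $p$ is a distribution with
$\nm{\phi_u}{p}<\infty$ for all $u$. Define
\begin{equation}\label{eq:center}
\bar\phi=\sum_uq(u)\phi_u,\qquad\chi_u=\phi_u+p-\bar\phi .
\end{equation}
Then $\chi_u$ has total mass one, and (S1) holds. Expanding the square gives
\begin{equation}\label{eq:var}
\sum_uq(u)\nm{\chi_u}{p}^2=1+\sum_uq(u)\nm{\phi_u-\bar\phi}{p}^2
\le1+\sum_uq(u)\nm{\phi_u}{p}^2 .
\end{equation}
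For affine $\ell$ we also have
\begin{equation}\label{eq:mean}
\ip{\chi_u}{\ell}-\ell(u)=\ip{p-q}{\ell},\qquad
|\ip{\tilde q-q}{\ell}|\le2\|\ell\|_\infty/T .
\end{equation}

\begin{lemma}\label{lem:signed}
If every nonempty $S\subseteq\A$ has a $(\tau,M)$-frame, then there is a
$(1+2\tau,\,9HM)$-scheme.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:peel} with the distributions $\mu_S$ of the frames. Set
\[
p=\int\pi_{S(s)}\,ds,\qquad\phi_u=\int g_u(s)\,\phi_{S(s),u}\,ds,
\]
and define $\chi_u$ by \eqref{eq:center}. By (i), $\phi_u$ is well defined and
represents $u$, and $\|\phi_u\|_1\le\tau$. Thus $\|\chi_u\|_1\le1+2\tau$. The
distributions $p$ and $\tilde q$ have the same mean, so \eqref{eq:mean} gives (S3). By
\eqref{eq:cs}, $\nm{\phi_u}{p}^2\le M\int g_u^2$. Now (iii) and \eqref{eq:var} bound the
sum in (S2) by $1+8HM\le9HM$.
\end{proof}

Lemma~\ref{lem:signed} cannot give $\lambda<3$. To bring $\lambda$ close to $1$ we must
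sample from a distribution close to the signed measure $\bar\phi$. This is possible
because property (ii) bounds the negative part of $\bar\phi$ pointwise.

\begin{lemma}\label{lem:positive}
There is a universal constant $c_0\ge1$ such that, for every $a\in(0,1/10]$, there is a
$(1+13a,\,13HN)$-scheme with $N=c_0^d\,a^{-(d-1)/2}$.
\end{lemma}

\begin{proof}
For nonempty $S\subseteq\A$, let $z_S$ be the center of mass of $\conv S$ within its
affine hull. Let $\mu_S$ be a distribution on $S$ with mean $z_S$. Apply
Lemma~\ref{lem:nnr} in that affine hull with $\varepsilon=a/(1+a)$; a singleton needs no
approximation. By Carath\'eodory's theorem, each vertex of the polytope is a convex
combination of at most $d+1$ points of $S$. So, for a suitable $c_0$, there is a set
$X_S\subseteq S$ of size at most $N$ that carries, for each $u\in S$, a distribution
$\psi_{S,u}$ with mean $(u+az_S)/(1+a)$.

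Apply Lemma~\ref{lem:peel}, and set
\[
\psi_u=\int g_u(s)\psi_{S(s),u}\,ds,\qquad
\mu_u=\int g_u(s)\mu_{S(s)}\,ds,\qquad
\phi_u=(1+a)\psi_u-a\mu_u .
\]
Then $\phi_u$ represents $u$, and $\|\phi_u\|_1\le1+2a$. Let $\bar\psi$, $\bar\mu$ and
$\bar\phi$ denote the averages over $u\sim q$. By (i) and (ii),
$\bar\mu\le4\tilde q$ pointwise. Since $5a\le1/2$, it follows that
\begin{equation}\label{eq:dom}
p:=(1-5a)\bar\phi+5a\tilde q\;\ge\;\tfrac12\bar\psi+a\tilde q .
\end{equation}
So $p$ is a distribution. With \eqref{eq:center} we get
$\chi_u=\phi_u+5a(\tilde q-\bar\phi)$, and therefore
\[
\|\chi_u\|_1\le1+2a+5a(2+2a)\le1+13a .
\]
For affine $\ell$ we have $\ip{p-q}{\ell}=5a\ip{\tilde q-q}{\ell}$, so \eqref{eq:mean}
gives (S3).

It remains to check (S2). By \eqref{eq:dom},
\[
\nm{\phi_u}{p}^2\le2(1+a)^2\nm{\psi_u}{p}^2+2a^2\nm{\mu_u}{p}^2
\le5\nm{\psi_u}{\bar\psi}^2+\tfrac15\nm{\mu_u}{\tilde q}^2 .
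\]
By \eqref{eq:cs}, (i) and (iii), $\sum_uq(u)\nm{\mu_u}{\tilde q}^2\le8H$. For the other
term, write $\bar\psi=\int b_s\,ds$ with $b_s=\sum_uq(u)g_u(s)\psi_{S(s),u}$. Using
\eqref{eq:cs} and $\psi_{S,u}(y)\le1$, we obtain
\[
\sum_uq(u)\nm{\psi_u}{\bar\psi}^2
\le\int\sum_{y\in X_{S(s)}}\frac{\sum_uq(u)g_u(s)^2\psi_{S(s),u}(y)^2}{b_s(y)}\,ds
\le N\int\max_ug_u(s)\,ds\le2HN .
\]
By \eqref{eq:var}, the sum in (S2) is at most $1+10HN+2H\le13HN$.
\end{proof}

The last lemma shows that Algorithm~\ref{alg} competes with all of its schemes at once.
In the bound for scheme $j$, the coefficient of $C_T$ does not depend on the other
schemes.

\begin{lemma}\label{lem:master}
Let $B\le T$. With probability at least $1-\gamma$, for every $j$,
\[
\Reg\le(1+\lambda_j)C_T+4B+\frac{2L}{\eta_j}+\sqrt{2TL}+8 .
\]
\end{lemma}

\begin{proof}
We have $7\sum_j\eta_jV_j\le\zeta\le1$. Put $r_t(u,j)=\ip{p_t-\chi_{t,u,j}}{f_t}$.

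\emph{One update.} Fix $t$, $u$ and $j$, and abbreviate
\[
X=\eta_j\hat r_t(u,j),\quad z=\eta_jr_t(u,j),\quad b=\eta_j^2v_t(u,j),\quad
\xi=\eta_j\zeta,\quad Y=e^{\clip(X)} .
\]
The weight is multiplied by $W=Y+6b-\xi$. By (S2), $\chi_{t,u,j}$ vanishes wherever
$p_t$ does, so $\E_tX=z$. Since $\chi_{t,u,j}$ has mass one,
$\E_tX^2\le\eta_j^2(v_t(u,j)-1)\le b$. From $V_j\ge1+\lambda_j\ge2$ we get
$|z|\le1/7$ and $\xi\le1/14$.

Every real $x$ satisfies $e^{\clip(x)}\le1+x+x^2$. Hence $\E_tY\le1+z+b$ and
$\E_tY^{-1}\le1-z+b\le(1+2b)e^{-z}$. Because $1/e\le Y\le e$,
\[
W\ge Y(1+2b-e\xi)\ge Y(1+2b)(1-e\xi)\ge Y(1+2b)e^{-4\xi}.
\]
So the weights stay positive, the algorithm is well defined, and
\begin{equation}\label{eq:step}
\E_tW\le1+z+7b-\xi,\qquad\E_tW^{-1}\le e^{-z+4\xi}.
\end{equation}

\emph{The learning term.} By (S1), $\sum_{u,j}q_t(u,j)r_t(u,j)=0$. By (S2) and
$p_t\ge m_t(j)p_{t,j}$, we have $\sum_uq_t(u,j)v_t(u,j)\le V_j$ for every $j$. Let
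$\Phi_t=\sum_{u,j}w_t(u,j)$ and $Z_t=\sum_{u,j}\eta_jw_t(u,j)$. The first inequality in
\eqref{eq:step} gives
\[
\E_t\Phi_{t+1}-\Phi_t
\le Z_t\sum_{u,j}q_t(u,j)\bigl(r_t(u,j)+7\eta_jv_t(u,j)-\zeta\bigr)\le0 .
\]
By the second inequality,
\[
\Psi_t=\sum_{u,j}\frac1{w_t(u,j)}
\exp\Bigl(\eta_j\sum_{s<t}\bigl(r_s(u,j)-4\zeta\bigr)\Bigr)
\]
is also a nonnegative supermartingale. Both start at $J|\A|\le\gamma e^L/3$. By Markov's
inequality, $\Phi_{T+1}\le e^L$ and $\Psi_{T+1}\le e^L$ with probability at least
$1-2\gamma/3$. On this event, multiplying the $(u,j)$ terms of the two sums yields
\[
\textsc{Learning}=\sum_tr_t(u,j)\le4B+2L/\eta_j\qquad\text{for all }(u,j).
\]

\emph{The other terms.} By the Azuma--Hoeffding inequality,
$\textsc{Sampling}\le\sqrt{2TL}$ with probability at least $1-\gamma/3$. Let $u$
minimize $\sum_t\ell_t$ over $\A$. By (S3),
$\ip{\chi_{t,u,j}}{f_t}\le\ell_t(u)+4/T+\lambda_j\epsilon_t$. By \eqref{eq:net},
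\[
\sum_t\ell_t(u)\le\min_\K\sum_t\ell_t+4\le\inf_\K\sum_tf_t+C_T+4 .
\]
So $\textsc{Bias}\le(1+\lambda_j)C_T+8$, and \eqref{eq:split} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
If $B>T$, the bounds follow from $\Reg\le2T$. Assume $B\le T$. Lemmas~\ref{lem:frames}
and~\ref{lem:signed} provide rows (a), (b) and (c) of the table.
Lemma~\ref{lem:positive} with $a=2^{-k}/13$ provides row (d). In
Lemma~\ref{lem:master} we have $\sqrt{2TL}+8=O(B)$ and
\[
\frac{2L}{\eta_j}=\frac{14\,V_j}{\kappa_jdH}\,\Gamma .
\]
In rows (a), (b) and (c), the factor in front of $\Gamma$ is at most $O(1)$,
$(O(d/k))^k$ and $O(10^k)$, respectively. The coefficient $1+\lambda_j$ is at most
$6\sqrt d$, $7\sqrt{d/k}$ and $14\sqrt{d/k}$. Since $\Gamma\le B$, this proves the first
three bounds.

For (d), take the least $k$ in row (d) with $2^{-k}\le\alpha$, or the largest $k$ if
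there is none. In both cases $2^k\le2/\alpha$, so the factor in front of $\Gamma$ is at
most $e^{O(d)}H\alpha^{-(d-1)/2}$. Also $2^{-k}\le\max\{\alpha,1/T\}$ and $C_T\le T$,
so $(1+\lambda_j)C_T\le(2+\alpha)C_T+1$.
\end{proof}

Bound (a) remains true if only the first scheme is used. A round then needs at most
$|\A|$ designs, each optimal within a factor $2$, and these can be computed in
polynomial time \citep{todd}. So for a finite set, or a polytope given by its vertices,
(a) is achieved with $\mathrm{poly}(|\A|,d)$ arithmetic operations per round.

\subsection{Proof of Theorem~\ref{thm:minimax}}

The lower bounds use Theorem~\ref{thm:lower}, which is proved independently in
Section~\ref{sec:lower}. The symbols $\rho$, $\beta$ and $\Delta$ are defined there.

\begin{proof}
(a) Let $\Lambda=\ln(C/\sqrt T)\ge2\ln(dH)>1$. Then
$B_0=O(dH\sqrt T)=O(Ce^{-\Lambda/2})$. Apply Theorem~\ref{thm:main}(c) with $B=B_0$ and
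$k=\min\{d,\lceil\Lambda/(2\ln c)\rceil\}$. Since $c^k\le ce^{\Lambda/2}$, the expected
regret is $O(C+C\sqrt{d/\Lambda})$. For a general $\K$, use Theorem~\ref{thm:main}(b)
with $k=\min\{d,\lfloor\Lambda/(2\ln(cd))\rfloor\}$, or Theorem~\ref{thm:main}(a) if
this number is zero. This gives $O(C+C\sqrt{d\ln d/\Lambda})$.

For the lower bound, Theorem~\ref{thm:lower}(i) with $\rho$ close to $1$ gives
$R^*(C)\ge2C$. Now let $\rho=c_2\sqrt{d/\Lambda}$ for a small universal constant
$c_2\le1$. If $\rho\le1$, the bound $2C$ is enough. Otherwise $\rho C\le T/5$, and
\[
\beta\le e^{-(d-1)/(2\rho^2)}\le e^{-\Lambda/(4c_2^2)},\qquad
dH\Delta^2/T\le d^2He^{2\Lambda}\le e^{3\Lambda}.
\]
For small $c_2$, Theorem~\ref{thm:lower}(i) applies and gives
$R^*(C)\ge2C+(\rho-1)C/4$.

(b) Let $B_*=C^{\frac{d-1}{d+3}}T^{\frac2{d+3}}\ge\sqrt T$. This is the value of $B$
that balances the two terms in \eqref{eq:fixed}. Run the algorithm with
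$B=\max\{B_0,\min\{B_*,R_0/(c+2)\}\}$. On linear sequences its expected regret is at
most $cB+2\le R_0$, and \eqref{eq:fixed} gives the upper bound.

For the lower bound, take $\rho=1+\alpha$ with $0<\alpha\le1$. Then $\rho C\le T/5$,
$\Delta=\alpha C$ and $\beta\le(2\alpha)^{(d-1)/2}$. Recall that $C,R_0\ge\sqrt T$. For
a small constant $c_d$ that depends only on $d$, the choices
\[
\alpha=c_d\Bigl(\frac{T}{HC^2}\Bigr)^{\frac2{d+3}}
\qquad\text{and, if $R_0<\infty$,}\qquad
\alpha=c_d\Bigl(\frac{T}{HCR_0}\Bigr)^{\frac2{d+1}}
\]
satisfy the hypotheses of cases (i) and (ii) of Theorem~\ref{thm:lower}, respectively.
The resulting values of $\Delta/4$ are the two claimed terms, up to factors logarithmic
in $T$.
\end{proof}

\subsection{Application to black-box optimization}

The proof of Lemma~\ref{lem:master} is unchanged if the algorithm receives a random
value in $[-1,1]$ with conditional mean $f_t(y_t)$. Let $f:\K\to[-1,1]$ be within
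$\epsilon$ of a linear function, and suppose that $T$ such noisy evaluations are
available. Run the algorithm with $f_t=f$, $\gamma=1/T$ and $B=\max\{B_0,B_*\}$, where
$C=\epsilon T$. Output a uniformly chosen iterate $\hat x$. For fixed $d$, dividing
\eqref{eq:fixed} by $T$ gives
\[
\E f(\hat x)-\inf_\K f\le2\epsilon
+\tO\bigl(T^{-1/2}+\epsilon^{\frac{d-1}{d+3}}T^{-\frac2{d+3}}\bigr).
\]

\section{Lower bound}\label{sec:lower}

Our instances combine two known devices. The perturbation erases the linear signal
outside two small caps, in the spirit of \citet{du} and \citet{lsw}. It also lowers the
loss at one point that is never played, as in \citet{cheng}.

Let $d\ge2$, and let $\omega$ be uniform on the unit sphere. For $\|y\|\le1$ and
$0<h\le1$,
\begin{equation}\label{eq:cap}
\Prob(|\omega^\top y|\ge h)\le(1-h^2)^{(d-1)/2}.
\end{equation}
To see this, note that $|\omega_1|$ has density proportional to $(1-t^2)^{(d-3)/2}$.
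The substitution $1-t^2=(1-h^2)(1-s^2)$ maps $s\in[0,1]$ onto $t\in[h,1]$, and it has
$t\ge s$ and hence $dt\le(1-h^2)\,ds$.

For $\epsilon=C/T$, $\rho\ge1$ and a unit vector $\omega$, define
\[
F_\omega(x)=-\rho\epsilon\,\omega^\top x+\epsilon\clip(\rho\,\omega^\top x).
\]
This function vanishes when $|\omega^\top x|\le1/\rho$. It is within $\epsilon$ of a
linear function. It remains so if its value is lowered by $2\epsilon$ at a point with
$\omega^\top x\ge1/\rho$.

\begin{theorem}\label{thm:lower}
There is a universal constant $c_1>0$ such that the following holds. Let $\K=\Ball$ with
$d\ge2$, and let $C>0$ and $\rho>1$ satisfy $\rho C\le T/5$. Put $\Delta=(\rho-1)C$ and
$\beta=(1-\rho^{-2})^{(d-1)/2}$, and suppose that $\beta\le c_1$. Fix a player, and
assume one of the following:
\begin{enumerate}
\item[\rm(i)] $\beta dH\Delta^2\le c_1T$;
\item[\rm(ii)] $\rho\le2$, the player has expected regret at most $R_0$ on every linear
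sequence, and $\beta dHR_0\Delta\le c_1T$.
\end{enumerate}
Then the player has expected regret at least $2C+\Delta/4$ on some fixed
$C$-approximately linear sequence.
\end{theorem}

\begin{proof}
\emph{The instances.} Put $\delta=\Delta/T$ and $D=200dH$. Let $\theta=0$ in case (i)
and $\theta=-\delta e_1/8$ in case (ii), where $e_1$ is the first basis vector. Let
$\xi_1,\dots,\xi_T$ be independent $\mathcal N(0,I/D)$ vectors, and let $\mathcal E$ be
the event that all of them have norm at most $1/2$. Since
$\E e^{D\|\xi_t\|^2/4}=2^{d/2}$ and $dH\ge d+\ln T$,
\[
\Prob(\mathcal E^c)\le T2^{d/2}e^{-D/16}\le1/(TD).
\]
Let $\Prob_0$ describe play against the losses $(\xi_t+\theta)^\top x$, and let
$\Prob_\omega$ describe play against $(\xi_t+\theta)^\top x+F_\omega(x)$. In these
auxiliary games, the player is extended arbitrarily to feedback outside $[-1,1]$.

The actual instance is obtained from $\Prob_\omega$ by conditioning on $\mathcal E$ and
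lowering every loss by $2\epsilon$ at the point $\omega$. It is $C$-approximately
linear, and $|f_t|\le\frac12+\frac\delta8+\rho\epsilon+\epsilon\le1$. Given
$\mathcal E$, the vectors $\xi_t$ are still independent and symmetric. So
$\xi_t^\top(y_t-x)$ has mean zero for every fixed $x$.

\emph{A rarely tested direction.} Let $N_\omega$ be the number of rounds with
$|\omega^\top y_t|>1/\rho$, and let $n_\omega=\E_0N_\omega$. We claim that, if $c_1$ is
small, a set of directions $\omega$ of positive measure satisfies
\begin{equation}\label{eq:rare}
n_\omega\le T/5,\qquad D\delta^2n_\omega\le1/4 .
\end{equation}
In case (i), \eqref{eq:cap} shows that the average of $n_\omega$ over the sphere is at
most $\beta T$. The claim follows because $D\delta^2\beta T\le200c_1$.

In case (ii), let $N'$ be the number of rounds with $\|y_t-e_1\|\ge1/4$. In each such
round $1-e_1^\top y_t\ge\|y_t-e_1\|^2/2\ge1/32$. Under
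$\Prob_0(\cdot\mid\mathcal E)$ the losses are linear and bounded by one. Comparing with
the action $e_1$ gives $R_0\ge(\delta/256)\,\E_0[N'\mid\mathcal E]$, and therefore
\[
\E_0N'\le\min\{T,\;256R_0/\delta+1/D\}.
\]
By \eqref{eq:cap}, the set $\Omega=\{\omega:|\omega_1|\le1/4\}$ has measure at least
$1-\sqrt{15/16}\ge1/32$. For $\omega\in\Omega$, every round counted by $N_\omega$ is
counted by $N'$, since $1/\rho\ge1/2$. So the average of $n_\omega$ over $\Omega$ is at
most $32\beta\,\E_0N'$. The claim follows because $\beta\le c_1$, $\delta\le1$ and
$\beta D\delta R_0\le200c_1$.

Under $\Prob_0$, only countably many points are played with positive probability. Fix a
direction $\omega$ that satisfies \eqref{eq:rare} and is not one of them.

\emph{Change of measure.} On $\Ball$ we have $|F_\omega(x)|\le\delta\|x\|$. Under both
$\Prob_0$ and $\Prob_\omega$, the feedback at $x$ is Gaussian with variance
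$\|x\|^2/D$. So a round counted by $N_\omega$ contributes at most $D\delta^2/2$ to the
Kullback--Leibler divergence between the laws of the actions and observations, in
either direction. The other rounds contribute nothing. In particular these laws are
mutually absolutely continuous. Hence $\omega$ is almost surely never played under
$\Prob_\omega$, and lowering the loss there does not affect the play. Pinsker's
inequality and \eqref{eq:rare} give
\[
\E_\omega[N_\omega\mid\mathcal E]
\le n_\omega+T\sqrt{D\delta^2n_\omega/4}+T\,\Prob(\mathcal E^c)\le T/2 .
\]

\emph{The regret.} We have $F_\omega(\omega)=-\delta$ and $\|\theta\|\le\delta/8$. So
in the actual instance, almost surely,
\[
\sum_t\bigl(f_t(y_t)-f_t(\omega)\bigr)
\ge\sum_t\xi_t^\top(y_t-\omega)-\frac{\delta T}4+\delta(T-N_\omega)+2C .
\]
The right side has expectation at least $2C+\Delta/4$. Some realization of
$(\xi_t)$ therefore gives the required sequence.
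\end{proof}

We finally show that bound (a) of Theorem~\ref{thm:main} cannot be achieved efficiently
on all convex bodies given by oracles. Suppose that the player knows only that $\K$ is
symmetric and convex with $\Ball\subseteq\K\subseteq\sqrt d\,\Ball$. It must play points
of $\K$, and it may make $Q\ge1$ oracle calls in total. A call returns either a
maximizer over $\K$ of a given nonzero linear function, or the point of $\K$ nearest to
a given point. The second kind of call also solves membership and separation. We use a
ball with a hidden long axis, a construction familiar from the hardness of estimating
diameters \citep{brieden}.

\begin{theorem}\label{thm:oracle}
Let $d\ge1+2\ln(8\max\{Q,T\})$ and $0<C\le T/d$. For every such player there are a body
$\K$ and a fixed $C$-approximately linear sequence with
\[
\E\,\Reg\ge\frac{3(d-1)\,C}{8\sqrt{\ln(8Q)\ln(8T)}} .
\]
\end{theorem}

\begin{proof}
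Let $r=\sqrt{(d-1)/(2\ln(8Q))}$ and $\rho=\sqrt{(d-1)/(2\ln(8T))}$. Both are at least
one. Run the player on $\Ball$ with all losses equal to zero. Call the run \emph{good}
for $\omega$ if $|\omega^\top x|<\|x\|/r$ for every nonzero query vector $x$, and
$|\omega^\top y_t|<1/\rho$ for every $t$. By \eqref{eq:cap} and a union bound, the run
is good with probability at least $3/4$ for a uniform $\omega$. The same then holds for
some fixed $\omega$.

Now take $\K=\conv(\Ball\cup\{\pm r\omega\})$. Let every $f_t$ equal $F_\omega$,
lowered by $2\epsilon$ at $r\omega$. Then $|f_t|\le(r\rho+1)\epsilon\le1$, and the
minimum of $f_t$ is $-(r\rho+1)\epsilon$. If $|\omega^\top x|<\|x\|/r$, then $x/\|x\|$
is the unique maximizer of $y\mapsto x^\top y$ over $\K$. It is therefore also the
point of $\K$ nearest to $x$ when $\|x\|>1$. Points of $\Ball$ are their own nearest
points in both bodies.

So whenever the player's random choices produce a good run, all oracle answers and all
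feedback are the same in the new instance, and the regret is $(r\rho+1)C$. The regret is
never negative, because the loss does not change over time. Hence
$\E\,\Reg\ge\frac34r\rho C$.
\end{proof}

\section{Conclusion}

The cost of one unit of perturbation depends on the size of the budget. It is
$O(\sqrt d)$ in all cases, and it decreases to $2$ as $C/\sqrt T$ grows. A single
algorithm achieves this without knowing $C$, and on the ball its guarantees match our
lower bounds in the ranges of Theorem~\ref{thm:minimax}. For the worst action set, a
factor of at most $\sqrt{\ln d}$ remains between the bounds of
Theorem~\ref{thm:minimax}(a). We also leave open whether the extra $\sqrt{\ln T}$ at
$C=0$ can be removed, and whether the optimal rates on the ball can be reached in
polynomial time.

\end{document}
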